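# An Easy Proof of Asymptotic Normality for Scaled Deviations along Finitely Many Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit measures the outlyingness of a point by its deviations from the median, scaled by the median absolute deviation (MAD), along lines. For an i.i.d. sample, a fixed point and finitely many fixed directions, Mazumder and Serfling (2011) showed that the vector of sample scaled deviations is asymptotically normal. Their proof relies on Bahadur representations proved elsewhere. We give a short, self-contained proof. The expected linear approximations to the median and the MAD depend only on which of four intervals each projected observation occupies. After conditioning on this information, four counts and Chebyshev's inequality show that the approximations are correct. No preliminary consistency result, uniform bound or analysis of ties is needed. We assume that each projected distribution function is differentiable at the median and at the two points one MAD away, with positive derivative at the median and at one or both of the other points. The sample median and MAD may use any ranks $n/2+o(\sqrt n)$.

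*AMS 2000 Subject Classification:* Primary 62G20. Secondary 62G30, 62H99

*Key words and phrases:* Projection pursuit; Outlyingness; Median absolute deviation; Bahadur representation; Conditioning

# 1 Introduction

The distance of a point from the median, in units of the MAD, is a basic robust measure of outlyingness on the line. It extends to multivariate data through projections, and using only finitely many projections keeps the computation manageable. The main distributional result for this construction is Theorem 2 of Mazumder and Serfling (2011), which gives the joint asymptotic normality of the projected scaled deviations. Here we prove that theorem from Chebyshev's inequality and the classical central limit theorem.

The setting is as follows. Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a random vector $\mathbf X$ in $\mathbb R^d$. Fix a point $\mathbf x$ and unit vectors $\mathbf u_1,\dots,\mathbf u_s$. Write $F_j$ for the distribution function of $\mathbf u_j'\mathbf X$, $\nu_j$ for its median, and $\zeta_j$ for the median of $|\mathbf u_j'\mathbf X-\nu_j|$. With sample versions $\widehat\nu_j$ and $\widehat\zeta_j$, the vectors of interest are $\boldsymbol\eta=(\eta_1,\dots,\eta_s)'$ and $\widehat{\boldsymbol\eta}=(\widehat\eta_1,\dots,\widehat\eta_s)'$, where

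$$
\eta_j=\frac{\mathbf u_j'\mathbf x-\nu_j}{\zeta_j},\qquad
\widehat\eta_j=\frac{\mathbf u_j'\mathbf x-\widehat\nu_j}{\widehat\zeta_j}.
$$

The difficulty lies in the MAD. Its defining interval is centered at the sample median, so both endpoints depend on the data in a complicated way. The usual remedy is to show that the endpoints are near their limits and then to control the empirical distribution function at those random points.

We avoid evaluating the empirical distribution function at the estimators. Instead we write down the expected linear approximations and check them by counting observations on either side. These approximations depend only on the positions of the projected observations relative to $\nu_j-\zeta_j$, $\nu_j$ and $\nu_j+\zeta_j$. Given those positions, the approximations are constants and the observations are still independent. Each count is therefore a sum of independent Bernoulli variables.

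Section 2 contains the complete proof, under a differentiability assumption (A) slightly weaker than the original one and an assumption (B) on the sample versions. Section 3 compares it with earlier proofs, and Section 4 summarizes its scope.

Limit theory for the MAD has been developed by Hall and Welsh (1985), Welsh (1986), Falk (1997), and Serfling and Mazumder (2009), among others. Pan, Fung, and Fang (2000) treated vectors of projections under stronger assumptions. The representations in Lemma 3 below are due to Ghosh (1971) for the median and, in essentially this form, to Mazumder and Serfling (2009) for the MAD. Our contribution is the proof. Its closest antecedent is the device of conditioning on the number of observations below a population quantile in order to study the Bahadur remainder; see Kiefer (1967) and Gribkova and Helmers (2011).

# 2 Asymptotic Normality of the Vector of Scaled Deviations

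Our assumption on the population is the following.

- **(A)** For $1\le j\le s$, $F_j$ is differentiable at $\nu_j$ and $\nu_j\pm\zeta_j$, and
$$
f_j=F_j'(\nu_j)>0,\qquad A_j=F_j'(\nu_j-\zeta_j)+F_j'(\nu_j+\zeta_j)>0.
$$

This is Assumption (A) of Mazumder and Serfling (2011) without its requirement of continuity in neighborhoods of $\nu_j\pm\zeta_j$. Since $F_j$ has no jump at the three points, the intervals

$$
H_j=(-\infty,\nu_j],\qquad K_j=(\nu_j-\zeta_j,\ \nu_j+\zeta_j]
$$

each have probability $\frac12$ under $F_j$. In particular, $\zeta_j>0$.

One definition covers the various sample versions.

**Definition 1** A number $v$ is a *$\delta$-median* of $w_1,\dots,w_n$ if at most $n(\frac12+\delta)$ of the $w_i$ are strictly below $v$ and at most $n(\frac12+\delta)$ are strictly above $v$.

- **(B)** For some constants $0\le\delta_n=o(n^{-1/2})$ and each $j$, the statistic $\widehat\nu_j$ is a $\delta_n$-median of the $\mathbf u_j'\mathbf X_i$, and $\widehat\zeta_j$ is a $\delta_n$-median of the $|\mathbf u_j'\mathbf X_i-\widetilde\nu_j|$. The center $\widetilde\nu_j$ is $\widehat\nu_j$ or any other $\delta_n$-median of the $\mathbf u_j'\mathbf X_i$.

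Any number lying between two order statistics whose ranks are within $n\delta$ of $n/2$ is a $\delta$-median. Thus (B) includes the low, high and midpoint conventions. It also includes the modified MADs, which shift the ranks by a fixed amount (Gather and Hilker, 1997; Mazumder and Serfling, 2009).

The first lemma shows that an interval chosen from finitely many cell memberships causes no first order change in the empirical error. For independent $Y_1,\dots,Y_n$ with common law $P$, let $P_n(J)$ be the fraction of the $Y_i$ lying in $J$. Given a fixed partition of $\mathbb R$ into finitely many intervals, called *cells*, the *label* of $Y_i$ is the cell containing it.

**Lemma 2** *Let $U$ be a union of cells, and let $J_n$ be an interval determined by the labels of $Y_1,\dots,Y_n$. If the symmetric difference satisfies $P(J_n\triangle U)\to0$ in probability, then*

$$
P_n(J_n)=P_n(U)+P(J_n)-P(U)+o_p(n^{-1/2}). \tag{1}
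$$

PROOF OF LEMMA 2. Cells of probability zero almost surely contain no observations and are ignored. For each other cell $B$, put $q_B=P(J_n\cap B)/P(B)$. In probability, $q_B$ tends to $1$ if $B\subset U$ and to $0$ otherwise.

Given the labels, $J_n$ is fixed and the $Y_i$ are independent, each having the law $P$ conditioned on its own cell. Hence $nP_n(J_n)$ is a sum of $n$ independent Bernoulli variables, of which $nP_n(B)$ have success probability $q_B$. Applying Chebyshev's inequality conditionally and then taking expectations gives, for $\varepsilon>0$,

$$
\Pr\Big(\Big|P_n(J_n)-\sum_B P_n(B)\,q_B\Big|>\frac{\varepsilon}{\sqrt n}\Big)
\le \frac{E\max_B q_B(1-q_B)}{\varepsilon^2}\longrightarrow0,
$$

by bounded convergence. Since $P(J_n)=\sum_B P(B)\,q_B$, it follows that

$$
P_n(J_n)-P(J_n)=\sum_B\big(P_n(B)-P(B)\big)\,q_B+o_p(n^{-1/2}).
$$

Each $P_n(B)-P(B)$ is $O_p(n^{-1/2})$, so each $q_B$ may be replaced by its limit. The sum then becomes $P_n(U)-P(U)$. $\square$

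Now put $C_j=F_j'(\nu_j-\zeta_j)-F_j'(\nu_j+\zeta_j)$, and define the bounded, mean zero variables

$$
\alpha_j(\mathbf X)=\frac{\frac12-I\{\mathbf u_j'\mathbf X\in H_j\}}{f_j},\qquad
\beta_j(\mathbf X)=\frac{\frac12-I\{\mathbf u_j'\mathbf X\in K_j\}+C_j\,\alpha_j(\mathbf X)}{A_j}.
$$

**Lemma 3** *Under (A) and (B), for $1\le j\le s$,*

$$
\widehat\nu_j-\nu_j=\frac1n\sum_{i=1}^n\alpha_j(\mathbf X_i)+o_p(n^{-1/2}),\qquad
\widehat\zeta_j-\zeta_j=\frac1n\sum_{i=1}^n\beta_j(\mathbf X_i)+o_p(n^{-1/2}). \tag{2}
$$

PROOF OF LEMMA 3. Drop the index $j$ and put $Y_i=\mathbf u'\mathbf X_i$. Cut the line at $\nu-\zeta$, $\nu$ and $\nu+\zeta$ into four cells, closed on the right, so that $H$ and $K$ are unions of cells. The two averages in (2) are

$$
a_n=\frac{\frac12-P_n(H)}{f},\qquad b_n=\frac{\frac12-P_n(K)+Ca_n}{A}. \tag{3}
$$

Both are determined by the labels, and both are $O_p(n^{-1/2})$. Put $m_n=\nu+a_n$ and $r_n=\zeta+b_n$. For a fixed real $t$, let $t_n=t/\sqrt n$ and

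$$
H_n(t)=(-\infty,\ m_n+t_n],\qquad K_n(t)=(m_n-r_n-t_n,\ m_n+r_n+t_n].
$$

The finite endpoints of these intervals are within $O_p(n^{-1/2})$ of those of $H$ and $K$, at which $F$ is differentiable. Thus $P(H_n(t)\triangle H)$ and $P(K_n(t)\triangle K)$ tend to $0$ in probability, and

$$
\begin{aligned}
P(H_n(t))-P(H)&=f\,(a_n+t_n)+o_p(n^{-1/2}),\\
P(K_n(t))-P(K)&=A\,(b_n+t_n)-Ca_n+o_p(n^{-1/2}).
\end{aligned}
$$

Substituting in (1) and using (3), we obtain

$$
P_n(H_n(t))=\tfrac12+f\,t_n+o_p(n^{-1/2}),\qquad
P_n(K_n(t))=\tfrac12+A\,t_n+o_p(n^{-1/2}). \tag{4}
$$

Fix $\varepsilon>0$, put $\varepsilon_n=\varepsilon/\sqrt n$, and use (4) with $t=\varepsilon$ and $t=-\varepsilon$. Recall that $f,A>0$ and $\delta_n=o(\varepsilon_n)$. With probability tending to $1$, each of the four inequalities

$$
Y_i\le m_n+\varepsilon_n,\qquad Y_i\ge m_n-\varepsilon_n,\qquad
|Y_i-m_n|\le r_n+\varepsilon_n,\qquad |Y_i-m_n|\ge r_n-\varepsilon_n
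$$

therefore holds for more than $n(\frac12+\delta_n)$ indices $i$.

On this event, the first two counts and Definition 1 force $\widehat\nu$ and $\widetilde\nu$ to lie within $\varepsilon_n$ of $m_n$. Consequently each $|Y_i-\widetilde\nu|$ differs from $|Y_i-m_n|$ by at most $\varepsilon_n$. The last two counts then force $\widehat\zeta$ to lie within $2\varepsilon_n$ of $r_n$. As $\varepsilon$ is arbitrary, (2) follows. $\square$

To state the main result, write $\alpha_j=\alpha_j(\mathbf X)$ and $\beta_j=\beta_j(\mathbf X)$, and put

$$
\sigma_{11}^{jk}=E\,\alpha_j\alpha_k,\qquad
\sigma_{12}^{jk}=E\,\alpha_j\beta_k,\qquad
\sigma_{21}^{jk}=E\,\beta_j\alpha_k,\qquad
\sigma_{22}^{jk}=E\,\beta_j\beta_k.
$$

By Lemma 3, $\Pr(\widehat\zeta_j=0)\to0$, so $\widehat\eta_j$ may be defined arbitrarily on that event.

**Theorem 4** *Asymptotic Normality of $\widehat{\boldsymbol\eta}$. Under (A) and (B),*

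$$
\sqrt n\,(\widehat{\boldsymbol\eta}-\boldsymbol\eta)\xrightarrow{d}N_s(\mathbf 0,\boldsymbol\Sigma^*),
$$

*where $\boldsymbol\Sigma^*$ has entries*

$$
\sigma_{jk}^*=\frac{\sigma_{11}^{jk}+\eta_j\,\sigma_{21}^{jk}+\eta_k\,\sigma_{12}^{jk}+\eta_j\eta_k\,\sigma_{22}^{jk}}{\zeta_j\zeta_k},\qquad 1\le j,k\le s. \tag{5}
$$

PROOF OF THEOREM 4. Put $\psi_j=-(\alpha_j+\eta_j\beta_j)/\zeta_j$. Since $\mathbf u_j'\mathbf x=\nu_j+\eta_j\zeta_j$, Lemma 3 gives

$$
\widehat\eta_j-\eta_j
=-\frac{(\widehat\nu_j-\nu_j)+\eta_j(\widehat\zeta_j-\zeta_j)}{\widehat\zeta_j}
=\frac1n\sum_{i=1}^n\psi_j(\mathbf X_i)+o_p(n^{-1/2}).
$$

The vectors $(\psi_1(\mathbf X_i),\dots,\psi_s(\mathbf X_i))'$ are i.i.d., bounded and centered, and $E\,\psi_j\psi_k=\sigma_{jk}^*$. The multivariate central limit theorem and Slutsky's lemma complete the proof. $\square$

**Corollary 5** *Under (A) and (B), if $\boldsymbol\Sigma^*$ is nonsingular, then*

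$$
n(\widehat{\boldsymbol\eta}-\boldsymbol\eta)'\boldsymbol\Sigma^{*-1}(\widehat{\boldsymbol\eta}-\boldsymbol\eta)\xrightarrow{d}\chi_s^2.
$$

PROOF OF COROLLARY 5. The left side is the squared length of $\sqrt n\,\boldsymbol\Sigma^{*-1/2}(\widehat{\boldsymbol\eta}-\boldsymbol\eta)$, which converges in distribution to $N_s(\mathbf 0,\mathbf I_s)$. $\square$

**Remark 6** Formula (5) is the covariance in Theorem 2 of Mazumder and Serfling (2011). To see this, put $h_j=I\{\mathbf u_j'\mathbf X\le\nu_j\}$ and $g_j=I\{|\mathbf u_j'\mathbf X-\nu_j|\le\zeta_j\}$. Almost surely $g_j=I\{\mathbf u_j'\mathbf X\in K_j\}$, so for all $j$ and $k$,

$$
\begin{aligned}
\sigma_{11}^{jk}&=\frac{\operatorname{Cov}(h_j,h_k)}{f_jf_k},\qquad
\sigma_{12}^{jk}=\sigma_{21}^{kj}=\frac{\operatorname{Cov}(h_j,g_k)}{f_jA_k}+\frac{C_k}{A_k}\,\sigma_{11}^{jk},\\
\sigma_{22}^{jk}&=\frac{1}{A_jA_k}\Big\{\operatorname{Cov}(g_j,g_k)+\frac{C_k}{f_k}\operatorname{Cov}(g_j,h_k)+\frac{C_j}{f_j}\operatorname{Cov}(h_j,g_k)+C_jC_k\,\sigma_{11}^{jk}\Big\}.
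\end{aligned}
$$

These are their two-index formulas, which remain valid for $j=k$. Their separate display of the covariance between $\widehat\nu_j$ and $\widehat\zeta_j$ has $C_j^2/A_j^2$ where $C_j/A_j$ is needed. Their Lemma 1, with this misprint corrected, follows from (2) and the central limit theorem.

# 3 Comparison with Earlier Proofs

We know of three other routes to the representations (2) or to the limit law they imply.

1. *Bahadur representations via Ghosh's lemma.* Mazumder and Serfling (2011) quote Ghosh (1971) for the median and Mazumder and Serfling (2009) for the MAD. A proof of this type is written out, for the bootstrap version, by Liu, Liu, and Hu (2018). It uses exponential inequalities, a root-$n$ bound for the estimated endpoints, and a bound on ties. It then controls the oscillation at those endpoints by Ghosh's lemma and a case analysis. The representation of the median is a separate input.

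2. *The functional delta method.* Van der Vaart (1998, Chapter 21) obtains asymptotic normality of the MAD from Hadamard differentiability and the chain rule. The final step is brief, but it rests on Donsker's theorem and on the differentiability of the quantile map between normed spaces.

3. *Estimating equations.* Yao and Hoorn (2026) treat the midpoint median and MAD jointly in two margins, assuming continuous positive densities near the three points. They establish consistency, bound the residuals of the indicator equations, and linearize those equations.

Each route needs control of the empirical distribution function over a range of arguments, or at arguments depending on the estimators themselves. Even an elementary treatment of that step requires a tightness bound and a grid of points, as in the proof of Ghosh's lemma. In Section 2, the step is replaced by one conditional variance bound. The median and the MAD are handled together, and their consistency and root-$n$ rate come out as consequences. Ties play no role because Definition 1 is used only through inequalities.

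Several ingredients are familiar. Locating the root of a monotone equation by testing on both sides is standard for quantiles and M-estimates (Serfling, 1980). Moving the center of the MAD by the triangle inequality appears in its concentration bounds (Serfling and Mazumder, 2009; Liu, Liu, and Hu, 2018). The conditioning device was credited in Section 1. What we have not seen elsewhere is its use with four cells to fix both linear approximations at once, thereby removing the random center of the MAD from the problem.

# 4 Conclusions

1. Under (A) and (B), the theorem of Mazumder and Serfling (2011) follows from one conditional Chebyshev bound, four counts in each direction, and the central limit theorem.
2. The proof permits asymmetric distributions, a vanishing derivative at one of $\nu_j\pm\zeta_j$, atoms away from the three points, and a singular $\boldsymbol\Sigma^*$.
3. As in the original theorem, the observations are i.i.d., and the point and the finitely many directions are fixed. Directions obtained from a data-dependent standardization are not covered, and no almost sure rate for the remainders in (2) is claimed.
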